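\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Ekstr\"om--Mata--Saarinen Theorem on Harvesting with Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the long-run average yield from a diffusive population that can be
harvested at a rate bounded by a function of its size. For an ergodic population
with a single-peaked drift, and under conditions on the fully harvested process,
Ekstr\"om, Mata and Saarinen proved that a threshold strategy is optimal and
identified the threshold, which may be zero. We give a short proof of their
theorem in full generality. Conservation of biomass reduces it to one occupation
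estimate, which covers zero and positive thresholds together.
\end{abstract}

\section{Introduction}

How fast to exploit a randomly fluctuating renewable resource is a classical
question in stochastic control. The answer is often a \emph{threshold} strategy,
which leaves a small population alone and harvests a large one as fast as
possible. For discounted yield, results of this kind include
\cite{AlvarezShepp,LunguOksendal}. For long-run average yield, they were obtained
by Hening et al.~\cite{HNUW} for bounded rates, and by Alvarez and
Hening~\cite{AlvarezHening} and Liang et al.~\cite{LLZ} for singular controls.
More recently, Saarinen~\cite{Saarinen} found necessary and sufficient conditions
for a barrier to be optimal in the singular problem.

Ekstr\"om, Mata and Saarinen~\cite{EMS} solved the long-run average problem with
a quota, that is, a state-dependent bound on the harvesting rate. Their
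population is ergodic and has a single-peaked drift $\mu$, and the fully
harvested process has a finite speed measure. Let $G(b)$ be the average of $\mu$
below $b$ under the unharvested speed measure, and let $H(b)$ be its average
above $b$ under the fully harvested one. If $\mu(0)<H(0+)$, the optimal threshold
solves $G(b)=H(b)$ \cite[Theorem~5.7]{EMS}. Otherwise, under boundary conditions
that rule out extinction, it is zero \cite[Theorem~4.4]{EMS}.

The hard part is to bound the yield of an arbitrary strategy, because the natural
solution of the Hamilton--Jacobi--Bellman (HJB) equation can tend to $-\infty$ at
the origin. Cohen et al.~\cite{CHS} pointed out this obstacle for singular
controls, and overcame it by moving the threshold and truncating the resulting
solutions. The proof in \cite{EMS} takes a similar route, following \cite{LLZ}.
It determines the global shapes of $G$ and $H$, inverts a branch of $H$ to obtain
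a moving free boundary, and builds approximate HJB solutions around that
boundary. The zero threshold is handled by a second verification argument with
its own gradient bounds.

Our contribution is a proof of both theorems, with no added hypothesis, that
dispenses with the shape analysis, the moving boundary and the second
verification. The expected harvest is at most the initial biomass plus the
expected growth, so it suffices to bound the time average of $\mu$ by the
candidate value $\beta^*$. We shrink the positive part of $\mu-\beta^*$ by a
factor $1-\varepsilon$. This changes no sign, so the threshold can stay where it
is, but it makes the integral on each side of the threshold strictly negative.
One application of It\^o's formula then shows that the expected time integral of
such a function is bounded above, uniformly in the strategy and the horizon.

Several ingredients come from earlier work. The equation $G=H$, the derivative
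test for uniqueness of its root and the evaluation of threshold strategies are
from \cite{EMS}, and we reprove what we use. The identification of yield with
mean drift is standard, see e.g.\ \cite[Section~3]{HSZ}. Cutting off a test
function at the price of a small error is the device of \cite{CHS,LLZ} and
\cite[Proposition~5.6]{EMS}, and it also appears in
\cite[Proposition~4.5]{Saarinen}. What we add is the sign-preserving perturbation
and the two-sided estimate at a fixed threshold.

Section~\ref{sec:problem} contains the model and the assumptions. In
Section~\ref{sec:threshold} we find the candidate threshold and bound its yield
from below. The occupation estimate and the theorem are proved in
Section~\ref{sec:opt}.

\section{Problem formulation and assumptions}\label{sec:problem}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual
conditions. Let $\mu$ and $\sigma$ be locally Lipschitz on $[0,\infty)$, with
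$\sigma>0$ on $(0,\infty)$, and let $k:[0,\infty)\to[0,\infty)$ be the quota. Fix
an initial biomass $x>0$. A continuous, non-decreasing, adapted process $\nu$
with $\nu_0=0$ is \emph{admissible}, written $\nu\in\mathcal V$, if
\begin{equation}\label{eq:sde}
 dX^\nu_t=\mu(X^\nu_t)\,dt+\sigma(X^\nu_t)\,dW_t-d\nu_t,\qquad X^\nu_0=x,
\end{equation}
has a unique strong solution up to $\tau^\nu=\inf\{t\ge0:X^\nu_t\le0\}$, and
$d\nu_t\le k(X^\nu_t)\mathbf 1_{\{t\le\tau^\nu\}}\,dt$. The problem is to
maximize
\[
 J(x;\nu)=\liminf_{T\to\infty}\frac{\mathbb E_x[\nu_T]}{T}
\]
over $\mathcal V$.

For $b\in[0,\infty]$, put $k_b=k\mathbf 1_{[b,\infty)}$, and let $X^b$ be the
diffusion with drift $\mu-k_b$ and volatility $\sigma$. Its scale density and
speed measure on $(0,\infty)$ are
\[
 S_b'(y)=\exp\Big(-\int_1^y\frac{2(\mu-k_b)(z)}{\sigma^2(z)}\,dz\Big),
 \qquad
 m_b(dy)=m_b'(y)\,dy=\frac{2\,dy}{\sigma^2(y)S_b'(y)},
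\]
and they satisfy
\begin{equation}\label{eq:flux}
 \int_y^z(\mu-k_b)\,dm_b=\frac1{S_b'(z)}-\frac1{S_b'(y)},\qquad 0<y<z<\infty.
\end{equation}
Thus $X^0$ is the fully harvested population. The case $b=\infty$ is the
unharvested one, for which we write $X$, $S$ and $m$. The following standing
assumption is that of \cite{EMS}.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[(i)]
\item For $X$, the boundary $\infty$ is natural and the boundary $0$ is natural
or entrance-not-exit.
\item For some $x^*>0$, the drift $\mu$ is non-decreasing on $[0,x^*]$ and
non-increasing on $[x^*,\infty)$, and $\mu(0)\ge0>\lim_{y\to\infty}\mu(y)$.
\item The measure $m$ is finite.
\item $S'(y)\to\infty$ as $y\to\infty$.
\item The quota $k$ is non-decreasing, and positive on $(0,\infty)$.
\end{enumerate}
\end{assumption}

By (ii), the sets $\{\mu\ge\beta\}$ and $\{\mu>\beta\}$ are intervals for every
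$\beta$. By \eqref{eq:flux} and (iv), $\int_1^z\mu\,dm$ has a finite limit as
$z\to\infty$. Since $\mu$ is eventually negative, it is therefore
$m$-integrable. On $[1,\infty)$ we have $S_b'\ge S'$ and $m_b\le m$. Hence, for
every $b$, $S_b'(\infty)=\infty$ and $1+|\mu|$ is $m_b$-integrable near infinity.
In particular, the averages
\[
 G(y)=\frac{\int_0^y\mu\,dm}{m((0,y))},\qquad
 H(y)=\frac{\int_y^\infty\mu\,dm_0}{m_0((y,\infty))}
\]
are well defined and continuously differentiable for $y>0$.

\begin{assumption}\label{ass:cases}
The measure $m_0$ is finite and, with
$\overline\mu=\int_0^\infty\mu\,dm_0\big/m_0((0,\infty))$, one of the following
holds:
\begin{enumerate}
\item[(P)] $\mu(0)<\overline\mu$;
\item[(Z)] $\mu(0)\ge\overline\mu$, and $0$ is natural or entrance-not-exit for
$X^0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Case (P) is Assumption~5.1 of \cite{EMS}. Case (Z) is their Assumption~4.1
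without the condition $S_0'(0+)=\infty$, which follows from the others by the
proof of Lemma~\ref{lem:yield}.
\end{remark}

We use three textbook facts. The first two concern a regular diffusion $Y$ on
$(0,\infty)$ whose speed measure is finite.
\begin{enumerate}
\item[(F1)] If $0$ is natural or entrance-not-exit, then the scale function tends
to $-\infty$ at $0$, since otherwise $0$ would be a regular boundary
\cite[Section~15.6]{KT}.
\item[(F2)] If the scale function maps $(0,\infty)$ onto $\mathbb R$, then $Y$
never leaves $(0,\infty)$, and $T^{-1}\int_0^T\varphi(Y_t)\,dt\to\int\varphi\,d\pi$
a.s.\ for every $\varphi\in L^1(\pi)$, where $\pi$ is the normalized speed
measure \cite[Section~V.53]{RW}.
\item[(F3)] It\^o's formula for a continuous semimartingale holds for every
function $g$ with a locally absolutely continuous derivative, and the values of
$g''$ on a Lebesgue null set do not affect it \cite[Section~3.7]{KS}.
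\end{enumerate}

\section{Threshold strategies}\label{sec:threshold}

For $b\in[0,\infty)$, the threshold strategy $\nu^b$ harvests at rate
$k_b(X^b_t)$ until $X^b$ hits zero. It is admissible: the equation for $X^b$ has
a unique strong solution by localization of \cite[Proposition~5.5.17]{KS}, and
this solution does not explode because $S_b(\infty)=\infty$. We first compare its
yield with its mean drift.

\begin{lemma}\label{lem:yield}
Let $b\in(0,\infty)$, or let $b=0$ in case (Z) of Assumption~\ref{ass:cases}.
Then $m_b$ is finite and
\[
 J(x;\nu^b)\ge\frac{\int_0^\infty\mu\,dm_b}{m_b((0,\infty))}>0.
\]
\end{lemma}

\begin{proof}
If $b>0$, then $S_b'$ and $m_b$ are constant multiples of $S'$ and $m$ on
$(0,b)$. So in both cases $m_b$ is finite, and $S_b(0+)=-\infty$ by (F1). Since
$\mu-k_b$ is bounded near $0$, \eqref{eq:flux} shows that $1/S_b'$ has a limit at
$0$. This limit is zero, as otherwise $S_b(0+)$ would be finite. Letting $y\to0$
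and $z\to\infty$ in \eqref{eq:flux} gives
\[
 \int_0^\infty\mu\,dm_b=\int_0^\infty k_b\,dm_b>0.
\]
Now apply (F2) with $\varphi=k_b$, followed by Fatou's lemma.
\end{proof}

In case (P), the candidate threshold is the level at which the two averages of
the drift agree.

\begin{lemma}\label{lem:root}
In case (P) of Assumption~\ref{ass:cases}, the equation $G(b)=H(b)$ has exactly
one solution $b^*\in(0,\infty)$, and $\mu(b^*)>G(b^*)$.
\end{lemma}

\begin{proof}
We have $G(0+)=\mu(0)<\overline\mu=H(0+)$. If $\mu(y)<0$, then $\mu\ge\mu(y)$ on
$(0,y)$ and $\mu\le\mu(y)$ on $(y,\infty)$, so $G(y)\ge H(y)$. Hence a solution
exists.

Let $b$ be any solution and put $\beta=G(b)=H(b)$. The drift is not identically
$\beta$ on $(0,b)$, for then $\overline\mu=\beta=\mu(0)$. Also, $m_b$ is a
multiple of $m$ on $(0,b)$ and of $m_0$ on $(b,\infty)$, so $\beta$ is the
$m_b$-average of $\mu$, which is positive by Lemma~\ref{lem:yield}. As $\mu$ is
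eventually negative, it is not identically $\beta$ on $(b,\infty)$ either. Having
average $\beta$ on both intervals, $\mu$ must exceed $\beta$ somewhere in each.
Since $\{\mu>\beta\}$ is an interval, $\mu(b)>\beta$. Consequently,
\[
 (G-H)'(b)=\Big(\frac{m'(b)}{m((0,b))}+\frac{m_0'(b)}{m_0((b,\infty))}\Big)
 \big(\mu(b)-\beta\big)>0.
\]
Thus $G-H$ has a positive derivative at each of its zeros, so it has only one.
\end{proof}

Define the candidate pair $(b^*,\beta^*)$ by
\begin{equation}\label{eq:pair}
 \beta^*=G(b^*)=H(b^*)\quad\text{in case (P)},\qquad
 b^*=0,\quad\beta^*=\overline\mu\quad\text{in case (Z)}.
\end{equation}
In both cases,
\begin{equation}\label{eq:balance}
 \mu(b^*)\ge\beta^*,\qquad
 \int_0^{b^*}(\mu-\beta^*)\,dm_{b^*}=\int_{b^*}^\infty(\mu-\beta^*)\,dm_{b^*}=0,
\end{equation}
and Lemma~\ref{lem:yield} gives
\begin{equation}\label{eq:lower}
 J(x;\nu^{b^*})\ge\beta^*>0.
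\end{equation}

\section{Optimality of the candidate threshold}\label{sec:opt}

Compared with $\nu^b$, an admissible strategy can only harvest more below $b$ and
less above $b$. Either deviation pushes the population away from $b$, and the
next lemma exploits this. Given $\nu\in\mathcal V$ and $T>0$, write
\[
 T_n=T\wedge\inf\{t\ge0:X^\nu_t\notin(1/n,n)\},
\]
so that $T_n\uparrow T\wedge\tau^\nu$.

\begin{lemma}[Occupation estimate]\label{lem:occ}
Let $b\in[0,\infty)$, and let $f:[0,\infty)\to\mathbb R$ be continuous and
$m_b$-integrable. Suppose that $\{f\ge0\}$ is an interval containing $b$, that
$\int_b^\infty f\,dm_b<0$, and, if $b>0$, that $\int_0^bf\,dm_b<0$. Then there is
a constant $C<\infty$, independent of $\nu\in\mathcal V$, $T$ and $n$, such that
\[
 \mathbb E_x\Big[\int_0^{T_n}f(X^\nu_t)\,dt\Big]\le C.
\]
\end{lemma}

\begin{proof}
Let $F(y)=\int_b^yf\,dm_b$ for $y\ge0$. Then $F(b)=0$, $F(\infty)<0$, and
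$F(0)>0$ if $b>0$. Put
\[
 a=\sup\{y<b:F(y)>0\},\qquad c=\inf\{y>b:F(y)<0\},
\]
with $a=0$ if $b=0$. Thus $c<\infty$, and $a>0$ if $b>0$. By continuity,
\[
 F(a)=F(c)=0,\qquad F\le0\text{ on }[a,b],\qquad F\ge0\text{ on }[b,c].
\]
The function $F$, and therefore also $f$, takes negative values at points $y>c$
arbitrarily close to $c$. Since $\{f\ge0\}$ is an interval containing $b$, it
follows that $f<0$ on $(c,\infty)$. In the same way, $f<0$ on $(0,a)$.

Define $g$ on $(0,\infty)$ by $g(x)=0$ and
\[
 g'=S_b'\,F\,\mathbf 1_{[a,c]}.
\]
Since $F(a)=F(c)=0$, the derivative $g'$ is locally Lipschitz, and almost
everywhere
\begin{equation}\label{eq:gen}
 \tfrac12\sigma^2g''+(\mu-k_b)g'
 =\frac1{m_b'}\Big(\frac{g'}{S_b'}\Big)'
 =f\,\mathbf 1_{[a,c]}\ge f.
\end{equation}
We choose $g''$ on the exceptional null set so that the inequality holds
everywhere. Moreover, $C:=\sup g$ is finite. Indeed, if $b>0$, then $g'$ has
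compact support in $(0,\infty)$, while if $b=0$, then $g$ is non-decreasing and
eventually constant.

Apply (F3) to $g(X^\nu)$. The stochastic integral has a bounded integrand up to
$T_n$, so \eqref{eq:gen} yields
\[
 C\ge\mathbb E_x[g(X^\nu_{T_n})]
 \ge\mathbb E_x\Big[\int_0^{T_n}f(X^\nu_t)\,dt\Big]
 +\mathbb E_x\Big[\int_0^{T_n}g'(X^\nu_t)\big(k_b(X^\nu_t)\,dt-d\nu_t\big)\Big].
\]
Below $b$ we have $g'\le0$ and $k_b\,dt-d\nu=-d\nu\le0$. On $[b,\infty)$ we have
$g'\ge0$ and $k_b\,dt-d\nu=k\,dt-d\nu\ge0$. The last integral is therefore
non-negative.
\end{proof}

\subsection{Verification theorem}

Combining the occupation estimate with conservation of biomass gives Theorems~4.4
and~5.7 of \cite{EMS}.

\begin{theorem}[Ekstr\"om, Mata and Saarinen]\label{thm:main}
Under Assumptions~\ref{ass:main} and~\ref{ass:cases}, the pair $(b^*,\beta^*)$ in
\eqref{eq:pair} satisfies, for every $x>0$,
\[
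 \sup_{\nu\in\mathcal V}J(x;\nu)=J(x;\nu^{b^*})=\beta^*.
\]
The same is true if $J$ is defined with $\limsup$ in place of $\liminf$.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let
\[
 f=\mu-\beta^*-\varepsilon(\mu-\beta^*)^+.
\]
The set $\{f\ge0\}=\{\mu\ge\beta^*\}$ is an interval, and it contains $b^*$ by
\eqref{eq:balance}. In case (P), $\mu$ exceeds $\beta^*$ on a neighbourhood of
$b^*$, by Lemma~\ref{lem:root}. In case (Z), it exceeds its average $\beta^*$
somewhere in $(0,\infty)$, because it is not constant. So \eqref{eq:balance}
gives $\int_{b^*}^\infty f\,dm_{b^*}<0$, and also $\int_0^{b^*}f\,dm_{b^*}<0$ if
$b^*>0$. Hence Lemma~\ref{lem:occ} applies with $b=b^*$ and provides a constant
$C_\varepsilon$.

Let $\nu\in\mathcal V$. Take expectations in \eqref{eq:sde} at time $T_n$, and
use $X^\nu_{T_n}\ge0$ and $\mu\le f+\beta^*+\varepsilon\mu(x^*)$. This gives
\[
 \mathbb E_x[\nu_{T_n}]
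 \le x+\mathbb E_x\Big[\int_0^{T_n}\mu(X^\nu_t)\,dt\Big]
 \le x+C_\varepsilon+\big(\beta^*+\varepsilon\mu(x^*)\big)T.
\]
Nothing is harvested after $\tau^\nu$, so $\nu_{T_n}\uparrow\nu_T$, and the same
bound holds for $\mathbb E_x[\nu_T]$. Dividing by $T$, and letting $T\to\infty$
and then $\varepsilon\to0$, we obtain
\[
 \limsup_{T\to\infty}\frac{\mathbb E_x[\nu_T]}{T}\le\beta^*.
\]
Together with \eqref{eq:lower}, this proves the theorem.
\end{proof}

\begin{remark}
In \cite{EMS} the positive threshold is located in an interval $(x_H,x')$, where
$(0,x')=\{G<\mu\}$ and $(x_H,\infty)=\{H<\mu\}$. This is exactly the inequality
$\mu(b^*)>G(b^*)=H(b^*)$ of Lemma~\ref{lem:root}. Our proof does not use the fact
that these two sets are intervals.
\end{remark}

\begin{remark}
Case (P) was used only to produce a root $b>0$ of $G=H$ and to exclude that $\mu$
is constant on $(0,b)$. Hence, if Assumption~\ref{ass:main} holds and $\mu$ is
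constant on no interval, then any positive root of $G=H$ is an optimal threshold,
even when $m_0$ is infinite. The measure $m_0$ is infinite, for instance, when
$\sigma(y)$ is proportional to $y$ and $k(0)>\mu(0)$, as in the example of
\cite[Section~7]{EMS} with $M>5/2$.
\end{remark}

\end{document}
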